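# Node Tour Games: An Approximate Min–Max Theorem for the Cost of Testing Nondeterministic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The node coverage game of Wang, Wu, Schewe, and Huang asks how many nodes a tester can cover when the *software under test* (*SUT*) resolves its nondeterminism against him. We study what covering them costs. The tester must visit $n$ target nodes of a game graph with non-negative edge costs and return to the start. We assume that he can force every target from every other one. This is the asymmetric travelling salesman problem played against an adversary. Its optimal worst-case cost is PSPACE-hard to compute and NP-hard to approximate within $n^{1-\varepsilon}$. We prove that this cost nevertheless agrees, within a factor $O(\log^4 n)$, with the largest cost of a minimum cycle cover that the SUT can arrange on a subset of the targets. In particular, the SUT loses only this factor by using at most $n$ memory states. We also give a randomized polynomial-time tester whose worst-case cost is, with high probability, within $O((n\log n)^{1/3})$ of the optimum.

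## 1 Introduction

A test plan is judged by the coverage it achieves and by the effort it takes. For a nondeterministic SUT, both depend on responses that the tester does not control. Wang, Wu, Schewe, and Huang [16] modelled this situation as a game on a finite graph between the tester (he) and the SUT (she). They showed that it is NP-complete to decide whether she can hold the number of visited nodes to a given bound. Their theorem lets a test run for as long as it likes. Their experiments, on the other hand, charge for every step and every restart, and compare heuristics for spending a budget.

We develop the worst-case theory of this cost. The tester is given $n$ target nodes, each of which he can force from each of the others, and has to visit them all. We call the least cost that he can guarantee the *minimal test cost* (*MTC*).

For a deterministic SUT, finding the MTC is the asymmetric travelling salesman problem. One might hope to reduce the general case to it, by taking the cost of forcing $v$ from $u$ as the distance from $u$ to $v$. This can lose a factor $n-1$ (Section 5.1). Forcing *some* new target may be free when forcing any *particular* one is expensive. A good tester therefore leaves part of the order to the SUT, and his options depend on which targets she has left unvisited.

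We make two main contributions.

- We prove an approximate min–max theorem (Theorem 1). Let the SUT pick a set $W$ of targets and, for each $u\in W$, a memoryless strategy to use on leaving $u$. This defines a cycle cover problem on $W$. The largest optimum $\Lambda$ of such a problem determines the MTC within a factor $O(\log^4 n)$. It follows that the SUT can play within this factor of optimal by remembering a single target. Without memory she can lose a factor $n/2$.
- We give a randomized polynomial-time tester whose worst-case cost is, with high probability, $O((n\log n)^{1/3})$ times the MTC (Theorem 2). The MTC itself is NP-hard to approximate within $n^{1-\varepsilon}$. So the tester can play much closer to the optimum than he can estimate it.

The strategy behind the first result is not shown to be computable in polynomial time. Whether a polynomial-time tester can achieve a polylogarithmic ratio remains open.

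Section 2 reviews related work and Section 3 the basic notions. Section 4 defines node tour games and the bound $\Lambda$. Section 5 presents the min–max theorem and Section 6 the efficient tester. The two longer proofs are in the appendices.

## 2 Related work

Chatterjee, de Alfaro, and Majumdar [5] showed that covering propositions in a game graph is PSPACE-complete, with or without a time bound. Without costs, covering nodes is easier. Whether all targets can be visited is decidable in polynomial time [7], and whether their number can be held to a bound is NP-complete [16]; see also [2]. The witnesses of [16] attach one simple SUT strategy to each node. Ours have the same form, but certify cost instead of coverage. Strategies with costs for testing nondeterministic systems were studied in [1, 12].

The closest predecessor of Theorem 1 is the repeated cycle cover algorithm of Frieze, Galbiati, and Maffioli [8]. It proves the theorem for deterministic systems, with the factor $O(\log n)$. Constant-factor algorithms are now known for that case [15]. The algorithm of [8] splices cycles into a tour. This step is not available in a game, since the SUT decides where a detour ends.

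Weber and Knoll [17] solve a travelling salesman problem under uncertain dynamics by splitting it into reach-avoid problems, with a heuristically optimal result. For a random opponent, optimizing the cover time is PSPACE-complete on directed graphs [10], and planning methods are given in [13]. We know of no earlier sublinear guarantee against an adversary on general game graphs.

Three of our tools are standard. We build long runs from two halves, as in the recursive greedy method of Chekuri and Pál [6]. Lemma 6 is a leave-one-out argument in the style of the sampling lemma of Gärtner and Welzl [9]. Our tester raises a potential as in the lifting algorithm for energy games [4].

## 3 Preliminaries

We write $X-Y$ for set difference, $X-u$ for $X-\{u\}$, and $a^+$ for $\max(a,0)$. Inequalities, maxima and minima of functions are pointwise.

**Definition 1.** *(Game graph) A game graph $G=\langle V_1,V_2,E,c\rangle$ is a finite directed graph on $V=V_1\cup V_2$ with edge costs $c:E\to\mathbb N$, written in binary. Every node has a successor. The tester owns $V_1$, the SUT owns $V_2$, and $V_1\cap V_2=\emptyset$.* ∎

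The owner of the current node chooses the next edge. The tester may also *stop* the play at any node. A stopped play costs the sum of its edge costs, and a play that never stops costs $\infty$. A *strategy* chooses moves as a function of the play so far. It is *memoryless* if it depends only on the current node.

For a memoryless SUT strategy $\tau$, let $d_\tau(x,y)$ be the distance from $x$ to $y$ after deleting the SUT edges that $\tau$ does not choose.

**Definition 2.** *(Forcing operator) Let $S\subseteq V$ be non-empty and let $\varphi$ be a real function defined on at least $S$. Then $A_S\varphi(x)$ is the least $a$ such that the tester, starting at $x$, can guarantee to stop at some $y\in S$ with $\mathrm{cost}+\varphi(y)\le a$. We put $d(x,y)=A_{\{y\}}0\,(x)$.* ∎

This is the value of a shortest-path game with non-negative costs. In such games both players have optimal memoryless strategies, and these and the values can be computed in polynomial time [11]; see also [3]. In particular,

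$$A_S\varphi(x)=\max_\tau\ \min_{y\in S}\ \bigl(d_\tau(x,y)+\varphi(y)\bigr).\tag{1}$$

The operator $A_S$ is monotone in $\varphi$ and commutes with adding a constant. Its value does not decrease when $S$ shrinks.

## 4 Node tour game (NT-game)

**Definition 3.** *(NT-game) An NT-game $\langle G,T,r\rangle$ consists of a game graph, a set $T\subseteq V$ of $n\ge2$ targets, and an initial node $r\in T$. A* tour *is a play that starts at $r$, visits every target, and stops at $r$. We write $\mathsf{mtc}$ for the least $b$ such that the tester can guarantee a tour of cost at most $b$.* ∎

We assume throughout that $d(u,v)<\infty$ for all $u,v\in T$. This is equivalent to $\mathsf{mtc}<\infty$. Indeed, a tour strategy forces every target from $r$, and its continuations force $r$ from every target. Conversely, the targets can be forced one at a time. We put

$$\Delta=\max_{u,v\in T}\bigl(d(u,v)+d(v,u)\bigr),\qquad \ell=\lceil\log_2 n\rceil+1 .$$

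If $\Delta=0$, then forcing the targets one at a time costs nothing. We therefore assume $\Delta>0$.

**Definition 4.** *(Witness, cycle cover bound) A* witness *is a set $W\subseteq T$ with $|W|\ge2$, together with a memoryless SUT strategy $\tau_u$ for each $u\in W$. Its value is*

$$\min_\pi\ \sum_{u\in W}d_{\tau_u}\bigl(u,\pi(u)\bigr),$$

*where $\pi$ ranges over the permutations of $W$ without fixed points. The* cycle cover bound *$\Lambda$ is the largest value of a witness.* ∎

A witness has polynomial size, and its value is found by solving an assignment problem. Witnesses with $|W|=2$ give $\Lambda\ge\Delta$. Since $d_\tau\le d$, we also have $\Lambda\le n\Delta$.

**Definition 5.** *(Stable potential) A function $\varphi:T\to\mathbb R$ is* stable *if $A_T\varphi=\varphi$ on $T$.* ∎

From now on we view $A_S\varphi$ as a function on $T$.

**Lemma 1.** *Let $\emptyset\ne S\subseteq T$.*

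1. *$A_S\varphi$ is stable for every $\varphi$.*
2. *Constants are stable. Adding a constant and taking finite maxima preserve stability.*
3. *If $\varphi$ is stable, then $\varphi(v)\le d(v,u)+\varphi(u)$ for all $u,v\in T$, and $\varphi\le A_S\varphi\le\varphi+\Delta$.*

*Proof.* We always have $A_T\varphi\le\varphi$, because the tester can stop at once. Playing two strategies in succession gives $A_S\varphi\le A_TA_S\varphi$, which proves item 1. Item 2 holds because costs are non-negative and $A_T$ is monotone and commutes with adding constants.

For item 3, we have $\varphi=A_T\varphi\le A_S\varphi$. The case $S=\{u\}$ is the first inequality. For any $v\in S$ it follows that $A_S\varphi(u)\le d(u,v)+\varphi(v)\le\Delta+\varphi(u)$. ∎

## 5 The minimal test cost and the cycle cover bound

Our main result is the following.

**Theorem 1.** *Every NT-game with $n$ targets and finite MTC satisfies*

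$$\Lambda/3\ \le\ \mathsf{mtc}\ \le\ O(\log^4 n)\cdot\Lambda .$$

*The SUT can enforce the lower bound with at most $n$ memory states.*

Thus lower bounds on the MTC have certificates that are checkable in polynomial time and tight within a polylogarithmic factor. We first show how hard the MTC is to compute, and then treat the two inequalities.

### 5.1 Hardness

**Proposition 1.** *Computing the MTC is PSPACE-hard, even with unit costs and $T=V$. For every $\varepsilon>0$, approximating it within $n^{1-\varepsilon}$ is NP-hard, even with costs in $\{0,1\}$.*

*Proof.* For the first claim, take a quantified 3-CNF formula and apply the reduction from 3SAT to Hamiltonian paths in [14, Chapter 7] to its matrix. The resulting graph has one diamond per variable, which we arrange in the order of quantification. Every Hamiltonian source–sink path traverses the diamonds in order. The edge taken at the top of a diamond sets its variable. Each clause node is visited by a detour that is available only at a true literal.

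Add an edge from the sink to the source $r$, and give the SUT the top nodes of the universal variables. The tester can still force every node. If the formula is true, he follows a winning strategy and visits each clause at the first opportunity, at total cost $|V|$. Conversely, every tour of cost $|V|$ is a Hamiltonian cycle. A strategy that guarantees this cost therefore wins the formula.

For the second claim we adapt the vertex cover reduction of [5]. Let $H$ be an undirected graph. The targets are $r$ and the vertices of $H$, all owned by the tester. From $r$ he can move to any vertex at cost 1. He can also move for free to an SUT node that represents an edge of $H$, and the SUT then moves for free to one of its ends. Returning from a vertex to $r$ is free.

The tester can offer edges with two unvisited ends until the unvisited vertices are independent, and then pay for these. The SUT can fix a maximum independent set and never enter it. So $\mathsf{mtc}$ is the independence number of $H$, which is NP-hard to approximate within $|V(H)|^{1-\varepsilon}$ for every $\varepsilon>0$ [18]. ∎

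If $H$ is complete, then $\mathsf{mtc}=1$, while every tour measured by the distances $d$ has length $n-1$. This is the example promised in the introduction.

### 5.2 A strategy for the SUT

We use witnesses in a dual form.

**Lemma 2.** *$\Lambda$ is the maximum of*

$$\sum_{u\in W}\bigl(A_{W-u}\varphi(u)-\varphi(u)\bigr)\tag{2}$$

*over all $W\subseteq T$ with $|W|\ge2$ and all $\varphi:W\to\mathbb R$.*

*Proof.* By duality for the assignment problem, the value of a witness is

$$\max_\varphi\ \sum_{u\in W}\Bigl(\min_{v\in W-u}\bigl(d_{\tau_u}(u,v)+\varphi(v)\bigr)-\varphi(u)\Bigr).$$

Maximize over each $\tau_u$ separately and apply (1). ∎

**Lemma 3.** *The SUT has a strategy with at most $n$ memory states against which every tour costs at least $\Lambda/3$.*

*Proof.* Suppose first that $d(u,v)>2\Lambda/3$ for some targets $u,v$. Then $d(u,r)$ or $d(r,v)$ exceeds $\Lambda/3$. Every tour contains a path from $u$ to $r$ and a path from $r$ to $v$, so (1) provides a suitable memoryless strategy.

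Otherwise, let $W$ and $\varphi$ maximize (2), and write $\rho(u)$ for the term of $u$. We may assume $\rho\ge0$. If $|W|\ge3$, deleting a node with a negative term would increase the sum. If $|W|=2$, the sum does not depend on $\varphi$, and we take $\varphi=0$.

The SUT remembers the last visited node $u\in W$ and plays a memoryless strategy attaining $A_{W-u}\varphi(u)$. Consider a tour up to the moment when all of $W$ has been seen. Let $w_1,\dots,w_q$ be its visits to $W$, with immediate repetitions removed. The part from $w_i$ to $w_{i+1}$ costs at least $\rho(w_i)+\varphi(w_i)-\varphi(w_{i+1})$. As $w_q\ne w_1$, we also have

$$d(w_q,w_1)\ge\rho(w_q)+\varphi(w_q)-\varphi(w_1).$$

Adding these inequalities gives $\mathrm{cost}+d(w_q,w_1)\ge\sum_i\rho(w_i)\ge\Lambda$. Hence the cost is at least $\Lambda/3$. ∎

### 5.3 A strategy for the tester

Let $U\subseteq T$ be the set of unvisited targets and $N=|U|\ge1$. For a function $f$ on $T$, we write $\|f\|=\sum_{u\in U}f(u)$.

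We first show that, on average over his position, the tester can cheaply escape from any small set of targets. For $1\le s<N$, put

$$H_s\varphi=\max_{Z\subseteq U,\ |Z|\le s}A_{U-Z}\varphi .$$

This function is stable by Lemma 1.

**Lemma 4.** *If $\varphi$ is stable, then $\|H_s\varphi-\varphi\|\le3s\Lambda$.*

*Proof.* For each $u\in U$, choose a set $Z_u$ that attains the maximum at $u$. Form an undirected graph on $U$ by joining each $u$ to the nodes of $Z_u-u$. Every subgraph has average degree at most $2s$, so the graph can be coloured with $2s+1$ colours.

Let $W$ be a colour class. For $u\in W$ we have $W-u\subseteq U-Z_u$. If $|W|\ge2$, then $H_s\varphi(u)\le A_{W-u}\varphi(u)$, and $W$ contributes at most $\Lambda$ by Lemma 2. A singleton contributes at most $\Delta\le\Lambda$ by Lemma 1. ∎

Next we consider runs that should visit many targets, and charge a penalty for falling short. Put

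$$\mu=108\,\ell^2\Lambda,\qquad \delta=12\,\ell\mu/N .$$

For $X\subseteq U$ and a stable $\varphi$, let $C_k^X\varphi(u)$ be the least bound that the tester can guarantee from $u$ on

$$\mathrm{cost}+\varphi(y)+\delta\,(k-m)^+ .$$

Here $y\in T$ is the node at which he stops, and $m$ is the number of distinct nodes of $X$ on the play, its first node included. This is a shortest-path game once the visited set is added to the position, so optimal strategies exist.

**Lemma 5.** *Let $k$ be the least of $1,2,4,\dots$ with $36\ell^2k\ge N$. Then $\|C_k^U0\|\le\delta kN/4$.*

The proof is in Appendix A. Its idea is to form a run for $2k$ targets from a run for $k$ targets, an escape, and a second run. The three operators are composed, and their excess costs telescope when summed over $U$.

The difficulty is that the first run uses up targets on which the second may depend. We therefore set aside, in advance, any targets whose loss would do disproportionate harm. Only few targets need to be set aside. After that, the first run can spoil only a few starting points for the second, and Lemma 4 lets the tester avoid them.

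*Proof of Theorem 1.* Lemma 3 gives the lower bound. For the upper bound, let the tester stand at a target while $N$ targets are unvisited. By Lemma 5, some $u\in U$ has $C_k^U0(u)\le\delta k/4$. He forces $u$ at cost at most $\Lambda$, and $\Lambda\le\delta k/4$ because $\delta k\ge36\ell\Lambda$. From $u$ he visits at least $3k/4$ nodes of $U$ at cost at most $\delta k/4$, and stops at a target.

If this stage visits $m$ new targets, its cost is at most

$$\delta m=1296\,\ell^3\Lambda\,\frac mN\ \le\ 1296\,\ell^3\Lambda\sum_{i=N-m+1}^{N}\frac1i .$$

He repeats such stages until no target is left, and then returns to $r$. The total cost is at most $1296\,\ell^3(1+\ln n)\Lambda+\Lambda$. ∎

### 5.4 Limits of the theorem

*The SUT needs memory.* Let the tester own $n$ targets, with an edge of cost 1 from each to each other one. For every pair $\{u,v\}$, add an SUT node with free edges to and from both $u$ and $v$. An SUT who always sends the tester back to where he came from forces cost $n$. A memoryless SUT opens a free passage in one direction for each pair. These passages form a tournament, which has a Hamiltonian path. Hence some tour costs at most 2.

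*One logarithm is needed, even for deterministic systems.* Take a complete binary tree of depth $h$, owned by the tester, whose $n=2^h$ leaves are the targets. An edge between depths $i-1$ and $i$ costs $2^{h-i}$ in each direction, so $\mathsf{mtc}=2hn$.

For $u\in W$, let $i(u)$ be the depth of the highest ancestor of $u$ (possibly $u$ itself) that has no other node of $W$ below it. The nearest other node of $W$ is within distance $4n\,2^{-i(u)}$ of $u$, and $\sum_{u\in W}2^{-i(u)}\le1$. Doubling and shortcutting the components of the nearest-neighbour graph gives a cycle cover of cost at most $8n$. Thus $\mathsf{mtc}\ge\frac14\Lambda\log_2n$.

### 5.5 Taking restarts into account

Restarts can be built into the graph as in [16]. Split every node into a tester node followed, at no cost, by the original node. Give each new node an edge to the initial node that carries the restart cost, and make the new copies the targets. Our standing assumption then says only that every target can be forced from $r$. Theorems 1 and 2 apply to the resulting game.

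## 6 Test selection in polynomial time

The proof of Lemma 5 chooses the targets to set aside by maximizing over all subsets. The tester of this section instead discovers harmful losses as they happen, and pays for them from a global account.

**Theorem 2.** *There is a randomized polynomial-time tester that always completes a tour in an NT-game with finite MTC. He tosses all his coins before the play. With probability at least $1-2^{-n}$, his cost against every SUT strategy is*

$$O\bigl(\Lambda\log^2n+\Lambda^{2/3}(n\Delta\log n)^{1/3}\bigr).$$

*This is $O((n\log n)^{1/3})\cdot\mathsf{mtc}$. With unit edge costs, it is also $O(\log^2n+(\Delta\log n)^{1/3})\cdot\mathsf{mtc}$.*

The two ratios follow from $\Delta\le\Lambda\le3\,\mathsf{mtc}$, and from $\mathsf{mtc}\ge n$ for unit costs.

For convenience, we multiply all costs by $n$, so that $\Delta\ge n$. For stable $\varphi$ we put $A_\emptyset\varphi=\varphi+\Delta$. By Lemma 1, $A_S\varphi$ still does not decrease when $S$ shrinks.

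**Samples.** A *sample* $\omega$ consists of the following colourings of $T$. All colours are chosen uniformly and independently.

- For each $k\in\{1,\dots,n\}$, there is a colouring with $8k$ classes $S_{k,1},\dots,S_{k,8k}$.
- For each $s\in\{1,2,4,\dots,2^{\ell-1}\}$, there is a colouring with $2s$ classes $Q_{s,1},\dots,Q_{s,2s}$.

The tester draws a list $\Omega$ of $n\lceil\log_2(6(\Delta+1))\rceil$ independent samples.

**Phases.** The tester keeps a guess $B\ge\Delta$ for $\Lambda$. A *phase* starts with the set $U$ of the $N$ unvisited targets and aims to visit more than half of them. It uses the parameters

$$k=\min\bigl\{N,\lceil(\ell N\Delta/B)^{1/3}\rceil\bigr\},\qquad p=\lceil128k^2B/N\rceil,\qquad\kappa=\lceil32\ell B/N\rceil .$$

For a sample $\omega$ and a stable $\varphi$, let $M_s\varphi(u)$ be the $(s+1)$-th smallest of the $2s$ numbers $A_{Q_{s,i}\cap U}\,\varphi(u)$. This is a computable substitute for $H_s\varphi(u)$. For $X\subseteq U$, define

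$$\begin{aligned}
h_\omega\varphi&=\max\Bigl\{\varphi,\ \max_s\,(M_s\varphi-\kappa s)\Bigr\},\\
R_\omega^X\varphi&=A_{S_{k,k}\cap X}\cdots A_{S_{k,1}\cap X}\,A_T\,h_\omega\varphi,\\
R^X\varphi&=A_T\min_{\omega\in\Omega}R_\omega^X\varphi .
\end{aligned}$$

The operator $R^X$ maps integer-valued stable potentials to such potentials, and can be evaluated in polynomial time. It is monotone in $\varphi$, commutes with adding a constant, and does not decrease when $X$ shrinks.

**Rounds.** Let $X$ be the current set of unvisited targets. In a *round*, the tester plays optimal strategies for the forcing operators in $R^X\varphi$, from left to right. After the first of them he picks a sample $\omega$ that attains the minimum at his current node.

When a set $S_{k,i}\cap X$ is empty, he forces any unvisited target instead, or stays if none is left. By Lemma 1, the term $\Delta$ in $A_\emptyset$ pays for this move. A round that starts at $x$ therefore ends at a target $y$ with

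$$\mathrm{cost}+h_\omega\varphi(y)\le R^X\varphi(x).\tag{3}$$

**Escapes.** After a round, the potential may be raised from $\varphi$ to some $\varphi'$. Let $\eta=\|\varphi'-\varphi\|$, and let $s$ be the least of $1,2,4,\dots$ with $s\ge\sqrt{\eta/\kappa}$. At most $s$ nodes of $U$ have risen by more than $\eta/s$. Among the $s+1$ sets $Q_{s,i}\cap U$ of $\omega$ with the smallest values $A_{Q_{s,i}\cap U}\,\varphi(y)$, one therefore contains no such node. The tester *escapes* by forcing this set optimally for $\varphi$. If the set is empty, he stays at $y$.

---

**Algorithm 1** One phase with guess $B$.

1. Let $X=U$ and $\varphi=0$.
2. **while** $|X|\ge N/2$ **do**
3. &emsp; **while** $R^X\varphi(u)>\varphi(u)+2p$ for some $u\in T$ **do**
4. &emsp;&emsp; Replace $\varphi$ by $\max\{0,\ R^X\varphi-p\}$.
5. &emsp;&emsp; **if** some value of $\varphi$ exceeds $\Delta$ **then** abort the phase.
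6. &emsp; **end while**
7. &emsp; If a round has already been played in this phase, escape.
8. &emsp; Play a round, and let $X$ be the set of unvisited targets.
9. **end while**

---

Targets visited during the escape in line 7 leave $X$ only at the end of line 8. They may thus be counted towards that round.

The tester starts with $B=\Delta$ and runs phases until all targets are visited. He doubles $B$ after each abort. If a phase aborts with $B\ge n\Delta$, he forces the remaining targets one at a time. Finally, he returns to $r$.

A round visits many targets because the colour classes are disjoint. A rise of total size $\eta$ in the potential costs about $\sqrt{\kappa\eta}$ to escape from, and all rises in a phase add up to at most $N\Delta$. The choice of $k$ balances the cost of the rounds against the cost of the escapes. Appendix B gives the details.

## 7 Conclusion

When all targets can be forced, the cost of visiting them against an adversarial SUT has one explanation, up to a polylogarithmic factor: some set of targets can be made expensive to cover by cycles. This gives short certificates that a test must be long, and nearly optimal SUT strategies with little memory. The same bound yields a polynomial-time tester with a sublinear ratio.

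Two questions remain. The worst-case gap between $\mathsf{mtc}$ and $\Lambda$ lies between $\log n$ and $\log^4n$, up to constants, and we have not determined it. Nor do we know whether the ratio in Theorem 2 can be made polylogarithmic.

# APPENDICES

## A Proof of Lemma 5

We use three properties of $C_k^X\varphi$ for stable $\varphi$.

- It is at least $A_T\varphi=\varphi$, since the penalty is non-negative.
- It does not decrease when $X$ shrinks.
- It is stable. The tester may first move to another target and play optimally from there, and the extra visits cannot increase the penalty.

Let $2^J$ be the number $k$ of Lemma 5, and put $\beta=\ell/(\ell-1)$. Since $2^J\le N$, we have $J\le\ell-1$, and hence $\beta^J<3$. We prove the following claim by induction on $j\le J$.

**Claim.** *For $k=2^j$, every $X\subseteq U$ and every stable $\varphi$,*

$$\|C_k^X\varphi-\varphi\|\ \le\ b_j(X),\qquad\text{where } b_j(X)=k\beta^j\bigl(j\mu+\delta\,|U-X|\bigr).$$

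The lemma follows, since $b_J(U)\le3\cdot2^J\ell\mu=\delta\,2^JN/4$.

For the *induction basis*, the tester stops at once. He pays no penalty at a node of $X$, and $\delta$ at every other node of $U$.

For the *induction step*, let $j<J$ and $k=2^j$, and fix $X$ and $\varphi$. Put $s=36\ell^2k$, which is less than $N$ by the choice of $J$. Write $a=k\beta^j\delta$, and $\psi_Y=C_k^Y\varphi$ for $Y\subseteq X$.

**Setting targets aside.** Choose $Y\subseteq X$ to maximize

$$\|\psi_Y-\varphi\|-\ell a\,|X-Y| .$$

The choice $Y=X$ gives a non-negative value. Together with the induction hypothesis, this shows

$$\ell a\,|X-Y|\le\|\psi_Y-\varphi\|\le b_j(Y).$$

Hence $b_j(Y)=b_j(X)+a|X-Y|\le b_j(X)+b_j(Y)/\ell$, that is,

$$b_j(Y)\le\beta\,b_j(X).\tag{4}$$

Let $Z\subseteq Y$ with $|Z|\le k$. Comparing $Y$ with $Y-Z$ in the maximization gives

$$\|\psi_{Y-Z}-\psi_Y\|\le\ell ak\le\eta,\qquad\text{where }\eta=3\ell\delta k^2.\tag{5}$$

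Every term of the sum on the left is non-negative.

**Composing two runs.** Let $\chi=H_s\psi_Y$. From a node $u$, the tester plays in three parts.

1. He plays optimally for $C_k^Y\chi$ until this strategy would stop, say at $y$. Let $Z$ consist of the first $k$ distinct nodes of $Y$ that he has seen, or all of them if there are fewer. The cost $c_1$ of this part satisfies
$$c_1+\chi(y)+\delta(k-|Z|)\le C_k^Y\chi(u).$$
2. Let $Z'$ be the set of $v\in U$ with $\psi_{Y-Z}(v)>\psi_Y(v)+\eta/s$. By (5), $|Z'|\le s$. He plays optimally for $A_{U-Z'}\psi_Y$ and reaches some $z\in U-Z'$. The cost $c_2$ satisfies $c_2+\psi_Y(z)\le\chi(y)$, and so
$$c_2+\psi_{Y-Z}(z)\le\chi(y)+\eta/s .$$
3. He plays optimally for $C_k^{Y-Z}\varphi$. If this part costs $c_3$, contains $m$ distinct nodes of $Y-Z$, and stops at $z'$, then
$$c_3+\varphi(z')+\delta(k-m)^+\le\psi_{Y-Z}(z).$$

The whole play contains at least $|Z|+m$ distinct nodes of $X$. Moreover, $(2k-|Z|-m)^+\le(k-|Z|)+(k-m)^+$. Adding the three inequalities gives

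$$C_{2k}^X\varphi\le C_k^Y\chi+\eta/s .$$

**Summing over $U$.** It follows that

$$\|C_{2k}^X\varphi-\varphi\|\ \le\ \|C_k^Y\chi-\chi\|+\|\chi-\psi_Y\|+\|\psi_Y-\varphi\|+N\eta/s .$$

The potentials $\chi$ and $\varphi$ are stable. By the induction hypothesis and (4), the first and third terms are each at most $\beta\,b_j(X)$. By Lemma 4, the second term is at most $3s\Lambda=k\mu$. The fourth term equals

$$\frac{3\ell\,(N\delta)\,k^2}{s}=\frac{36\ell^2\mu k^2}{s}=k\mu .$$

The total is at most $2\beta\,b_j(X)+2k\mu\le b_{j+1}(X)$. ∎

## B Proof of Theorem 2

### B.1 Random sets are cheap to force

**Lemma 6.** *Let $\varphi$ be stable and $X\subseteq T$. Let $S\subseteq X$ contain each node of $X$ independently with probability $q>0$. Then*

$$\mathbb E\sum_{u\in X}\bigl(A_S\varphi(u)-\varphi(u)\bigr)\le\Lambda/q .$$

*Proof.* The term of $u$ is at most $e_u=A_{S-u}\varphi(u)-\varphi(u)$, which is independent of the event $u\in S$. Hence

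$$q\,\mathbb E\sum_{u\in X}e_u=\mathbb E\sum_{u\in S}e_u .$$

The last sum is at most $\Lambda$. This follows from Lemma 2 if $|S|\ge2$, and from $\Delta\le\Lambda$ otherwise. ∎

**Lemma 7.** *Fix $B\ge\Lambda$, sets $X\subseteq U$ with $|X|\ge N/2$, and a stable $\varphi$. With probability at least $1/2$ over a sample $\omega$, some $u\in X$ has $R_\omega^X\varphi(u)<\varphi(u)+p$.*

*Proof.* Choose $u\in X$ uniformly and independently of $\omega$. It suffices to show that this $u$ works with probability at least $1/2$.

Fix $s$. The $2s$ numbers $A_{Q_{s,i}\cap U}\,\varphi(v)-\varphi(v)$ are non-negative, and at least $s$ of them are at least $M_s\varphi(v)-\varphi(v)$. Applying Lemma 6 to each class gives

$$\mathbb E\,\|M_s\varphi-\varphi\|\le\frac1s\cdot2s\cdot2s\Lambda=4s\Lambda .$$

By Markov's inequality, $M_s\varphi(u)-\varphi(u)>\kappa s$ has probability at most $8\Lambda/(N\kappa)\le1/(4\ell)$. There are $\ell$ values of $s$. So, except with probability $1/4$, the stable potential $g_0=A_Th_\omega\varphi$ satisfies $g_0(u)\le h_\omega\varphi(u)=\varphi(u)$.

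Now fix the classes $Q_{s,i}$, and with them $g_0$. Put $X_0=X$, and for $1\le i\le k$ put

$$g_i=A_{S_{k,i}\cap X}\,g_{i-1},\qquad X_i=X_{i-1}-S_{k,i}.$$

Condition on $S_{k,1},\dots,S_{k,i-1}$. Then $g_{i-1}$ is a fixed stable potential. The set $S_{k,i}\cap X$ lies in $X_{i-1}$ and contains each of its nodes independently with probability $1/(8k-i+1)$. By Lemma 6, the sum of $g_i-g_{i-1}$ over $X_{i-1}$ has expectation at most $8k\Lambda$. All these differences are non-negative, so

$$\mathbb E\sum_{v\in X_k}\bigl(g_k(v)-g_0(v)\bigr)\le8k^2\Lambda .$$

The event $u\notin X_k$ has probability $1/8$. The event that $u\in X_k$ and $g_k(u)-g_0(u)\ge p$ has probability at most $16k^2\Lambda/(Np)\le1/8$. Outside the three exceptional events, $R_\omega^X\varphi(u)=g_k(u)<\varphi(u)+p$. ∎

### B.2 A sufficient guess does not abort

Let $B^*$ be the first of $\Delta,2\Delta,4\Delta,\dots$ that is at least $\Lambda$. Then $B^*<2\Lambda$.

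Call $\Omega$ *good* if the following holds for the guess $B^*$. For every non-empty $U\subseteq T$, every $X\subseteq U$ with $|X|\ge|U|/2$, and every integer-valued stable $\varphi$, some $u\in X$ has $R^X\varphi(u)<\varphi(u)+p$.

This condition is unchanged by adding a constant to $\varphi$. By Lemma 1, it therefore suffices to consider potentials with values in $\{0,\dots,\Delta\}$. That leaves at most $(3(\Delta+1))^n$ triples $(U,X,\varphi)$. Since $R^X\varphi\le R_\omega^X\varphi$ for all $\omega\in\Omega$, Lemma 7 shows that each triple fails with probability at most

$$2^{-|\Omega|}\le(6(\Delta+1))^{-n}.$$

Hence $\Omega$ is good with probability at least $1-2^{-n}$. This event does not depend on the play.

**Lemma 8.** *Within a phase, $\varphi$ is integer-valued and stable, and never decreases. If $\Omega$ is good, no phase with guess $B^*$ aborts.*

*Proof.* Integrality is clear, and stability follows from Lemma 1. We claim the invariant

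$$\varphi\le\max\{0,\ R^X\varphi-p\}.\tag{6}$$

It holds for $\varphi=0$, and it is preserved when $X$ shrinks. Line 4 replaces $\varphi$ by the right-hand side $\varphi'$ of (6). Thus $\varphi'\ge\varphi$, and monotonicity of $R^X$ gives (6) for $\varphi'$.

If $\Omega$ is good and the guess is $B^*$, then some $u$ has $R^X\varphi(u)-p<\varphi(u)$. By (6), $\varphi(u)=0$. Lemma 1 now gives $\varphi(v)\le d(v,u)\le\Delta$ for every $v\in T$. ∎

### B.3 Cost and running time

**Lemma 9.** *For every $\Omega$ and every guess $B\ge\Delta$, a phase costs $O\bigl(\ell B+B^{2/3}(\ell N\Delta)^{1/3}\bigr)$, whether or not it aborts.*

*Proof.* Whenever the tester moves, we have $0\le\varphi\le\Delta$ and $R^X\varphi\le\varphi+2p$.

*Number of rounds.* In a round, the non-empty sets $S_{k,i}\cap X$ yield distinct nodes of $X$, because they are disjoint. The empty ones also yield distinct nodes of $X$, as long as unvisited targets remain. At least $k/2$ of the $k$ sets are of the same kind. So line 8 removes at least $k/2$ nodes from $X$, or empties it. The number $t$ of rounds is therefore at most $N/k+1\le2N/k$.

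*One escape.* Suppose that a round used $\varphi$ and $\omega$ and ended at $y$, and that the potential is then raised to $\varphi'$ without an abort. We have $\eta\le N\Delta$ and $\kappa\ge\Delta/N$. Hence $\sqrt{\eta/\kappa}\le N\le2^{\ell-1}$, and the sample contains a colouring for the chosen $s$.

The escape ends at a target $z$ with

$$\mathrm{cost}+\varphi'(z)\ \le\ M_s\varphi(y)+\eta/s\ \le\ h_\omega\varphi(y)+\kappa s+\eta/s .$$

This also holds if the chosen set is empty, since then $\varphi'(y)\le\varphi(y)+\Delta\le M_s\varphi(y)$. The choice of $s$ gives $\kappa s+\eta/s\le\kappa+3\sqrt{\kappa\eta}$.

*Summation.* By (3), a round from $x$ and the escape that follows it together satisfy

$$\mathrm{cost}+\varphi'(z)\le\varphi(x)+2p+\kappa+3\sqrt{\kappa\eta}.$$

The last round is followed by no escape, and costs at most $\varphi(x)+2p$. The potentials in these inequalities telescope. Since $\varphi$ never decreases, the numbers $\eta$ add up to at most $N\Delta$. By the Cauchy–Schwarz inequality, the phase costs at most

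$$\Delta+t(2p+\kappa)+3\sqrt{\kappa\,tN\Delta}\ =\ O\Bigl(kB+\ell B+\sqrt{\ell BN\Delta/k}\Bigr).$$

Here $B\ge\Delta\ge N$ absorbs the rounding in $p$ and $\kappa$.

We always have $kB\le B+B^{2/3}(\ell N\Delta)^{1/3}$. If $k=N$, the square root is at most $\ell B$. Otherwise $k\ge(\ell N\Delta/B)^{1/3}$, and the square root is at most $B^{2/3}(\ell N\Delta)^{1/3}$. ∎

Every completed phase at least halves $N$, and each guess has at most one aborted phase. By Lemma 9, all phases with the same guess $B$ together cost

$$O\bigl(\ell^2B+B^{2/3}(\ell n\Delta)^{1/3}\bigr).$$

Suppose that $\Omega$ is good. By Lemma 8, only guesses below $\Lambda\le n\Delta$ can abort. So the tester never resorts to forcing the remaining targets one at a time, and all guesses are below $2\Lambda$. The costs for the successive guesses form a geometric sum. Adding at most $\Delta$ for the return to $r$ gives the bound of Theorem 2.

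Finally, consider the running time for an arbitrary $\Omega$. There are $O(\log n)$ phases, each with $O(n)$ rounds. Every execution of line 4 raises some value of $\varphi$ by more than $p\ge\Delta/n$, so it occurs $O(n^2)$ times in a phase. Each evaluation of $R^X\varphi$ solves polynomially many shortest-path games on numbers of polynomial length. Each memoryless forcing strategy stops within $|V|$ moves, since otherwise the SUT could repeat a cycle forever. The tester thus runs in polynomial time and always completes a tour. ∎
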